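# A Nearly Tight Gate–Memory Tradeoff for Swap-Angle Calibration under Linear Phase Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum-signal-processing calibration (QSPC) of Dong, Gross and Niu measures a small swap angle to accuracy $\varepsilon$ with about $\varepsilon^{-2}$ gate applications. It is unaffected when the swap axis turns at an unknown constant rate. We determine how far this gate count can be reduced under such a drift, in the worst case over the gate parameters and the drift rate, and with noiseless controls. On a register of dimension $D$, the optimal count is $\varepsilon^{-2}/\sqrt D+\varepsilon^{-3/2}$ up to logarithmic factors. The lower bound allows arbitrary gates, mid-circuit measurements, feedback and unlimited classical memory. The upper bound comes from a periodic circuit that holds the modulation angles of QSPC in superposition. The lower bound extends to detecting a field of amplitude $B$ whose frequency lies in a continuous band of width $\Omega\gg B$. It shows that the Grover–Heisenberg limit for this task requires $(1-o(1))\log_2(\Omega/B)$ qubits. In particular a single qubit cannot reach it, which answers a question of Allen et al.

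## 1 Introduction

Calibrating a two-qubit gate includes measuring a small unwanted swap angle $\theta$. Repeating the gate amplifies $\theta$ only if successive swaps add in phase, and the relevant phases are unknown and may drift. QSPC [1, 2] handles this by inserting a $Z$ rotation after each gate and scanning its angle $\omega$ over a grid. With $T$ gate applications in total, its Fourier estimator of $\theta$ has variance about $1/(2T)$.

Dong, Gross and Niu ask what can be gained by optimizing the circuit, the input state and the measurement. They also ask whether layer-dependent modulation helps when the phase drift is inhomogeneous. We study both questions for the simplest inhomogeneous drift, a linear ramp of the swap phase $\chi$. QSPC tolerates any such ramp, so it is natural to require the same of its competitors.

The answer depends on the number of qubits that can be kept coherent. On the two qubits of the gate, no design improves the worst-case gate count by more than a squared logarithm. Up to logarithmic factors overall, each further qubit saves a factor $\sqrt2$, until the count reaches $\varepsilon^{-3/2}$.

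### 1.1 Main results

On the single-excitation subspace, regarded as a logical qubit, the FsimGate is

$$
U(\theta,\varphi,\chi)=\begin{pmatrix}e^{-i\varphi}\cos\theta&-ie^{i\chi}\sin\theta\\-ie^{-i\chi}\sin\theta&e^{i\varphi}\cos\theta\end{pmatrix}.
$$

**Problem 1 (Calibration under linear drift).** The parameters $\theta\in[0,\pi/2]$ and $\varphi,\chi,\nu\in\mathbb R$ are unknown. Application number $\ell=0,1,\dots$ within a circuit implements $U(\theta,\varphi,\chi+\ell\nu)$. Output $\hat\theta$ such that $|\hat\theta-\theta|\le\varepsilon$ with probability at least $2/3$, for all parameter values.

A protocol has $n\ge2$ qubits, including the two on which the gate acts, and we put $D=2^n$. Between gate applications it may perform any quantum instrument with finitely many outcomes, chosen using all earlier outcomes. It may also end the current circuit by measuring all $n$ qubits. The next circuit then starts with $\ell=0$, in a state chosen from the classical record. Let $T(\varepsilon,D)$ be the least worst-case number of gate applications needed to solve Problem 1.

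**Theorem 2 (Gate–memory tradeoff).** There are absolute constants $\varepsilon_0,c_1,c_2>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and all $D=2^n\ge4$,

$$
c_1\left(\frac{1}{\varepsilon^2\sqrt D\,\log^2(1/\varepsilon)}+\frac1{\varepsilon^{3/2}}\right)\le T(\varepsilon,D)\le c_2\left(\frac{1}{\varepsilon^2\sqrt D}+\frac1{\varepsilon^{3/2}}\right)\log\frac1\varepsilon .
$$

The lower bound holds even under the promise $\varphi=0$ and $\theta\in\{0,3\varepsilon\}$. Both bounds also hold if the counter $\ell$ is never reset.

The circuit for the upper bound uses the logical qubit, a flag qubit and an index register of even dimension $K$. It fits in dimension $8K$. Write its basis as $|z,z',j\rangle$, and put

$$
|u\rangle=K^{-1/2}\sum_{j=0}^{K-1}|j\rangle,\qquad \omega_j=\omega+2\pi j/K .
$$

The circuit starts in $g=|0,0,u\rangle$. After each FsimGate it applies

$$
C_\omega=\begin{cases}X\otimes X\otimes(2|u\rangle\langle u|-I)&\text{on the subspace }z=z',\\ \sum_j e^{i\omega_jZ}\otimes I\otimes|j\rangle\langle j|&\text{on the subspace }z\ne z'.\end{cases}\tag{1}
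$$

At the end it tests whether the state is still $g$. For small $\theta$ and large $K$, the test succeeds at depth $2k$ with probability close to $\cos^2(4k\gamma)$, for an angle $\gamma=\gamma(\omega)$. The peak value $\max_\omega\sin\gamma$ is a known increasing function $f$ of $\tan(\theta/2)$ alone, defined in Section 3.

> **Algorithm 1 (Inferring a small swap angle with a coherent scan).**
>
> 1. For each multiple $\omega$ of $\varepsilon/400$ in $[0,2\pi/K)$, run the circuit at $O(\log(1/\varepsilon))$ random even depths of size $O(\sqrt K/\varepsilon)$. Estimate $\gamma(\omega)$ using Lemma 7.
> 2. Set $\hat f=\max_\omega\sin\hat\gamma(\omega)$.
> 3. Return $\hat\theta=2\arctan\hat t$, where $\hat t$ minimizes $|f(\hat t)-\hat f|$.

The lower bound follows from a general inequality for sensors of bounded dimension, Theorem 8. That inequality also applies in continuous time.

**Theorem 3 (Oscillating fields).** Let a $D$-dimensional system have Hamiltonian $H_c(t)+B\cos(\omega t+\phi)A$, where $A$ is Hermitian and $\|A\|\le1$. Allow an arbitrary control Hamiltonian $H_c$ and finitely many finite-outcome instruments, all chosen adaptively. Suppose that a protocol ends by time $\tau$ and distinguishes amplitude $B$ from amplitude $0$ with probability at least $2/3$, for every $\phi$ and every $\omega$ in an interval of length $\Omega$. If $\Omega/B$ exceeds an absolute constant, then

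$$
\tau\ge\frac{c_3\,\Omega}{B^2\sqrt D\,\log^2(\Omega/B)}
$$

for an absolute constant $c_3>0$.

A conventional frequency scan takes time of order $\Omega/B^2$, while the Grover–Heisenberg limit is $\Omega^{1/2}/B^{3/2}$ [4]. By Theorem 3, reaching the latter up to polylogarithmic factors requires $D\ge(\Omega/B)/\mathrm{polylog}(\Omega/B)$.

### 1.2 Background and related works

The optimality results of [1, 2] are Cramér–Rao bounds for the QSPC family of circuits. When $\chi$ is static, dynamical decoupling amplifies the swap coherently without ancillas [3]. The drift is therefore essential to Theorem 2.

The closest work is that of Allen, Machado, Chuang, Huang and Choi [4]. They found the exponent $3/2$ for detection with unrestricted memory, and attained it by Grover search over frequency bins. Placing frequencies in superposition is their idea, as is searching part of the band at a time. Polloreno and Smith [5] gave another proof of that limit and a receiver built from two reflections. The new features of our upper bound are that it estimates the amplitude, cancels the unknown $\varphi$ exactly, and needs no adiabatic pulses.

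The no-go theorems of [4] concern short memory lifetimes, classical modulation, and protocols based on Fisher information. That paper leaves open whether one qubit can reach the limit. Chen, Coladangelo, Li and Zhang [6] showed that one qubit suffices for a known finite set of frequencies; see also [7]. For a continuous band, the authors of [6] suggest without proof that a broad class of protocols on constantly many qubits cannot beat the scan. Theorem 3 proves this up to a squared logarithm, for general adaptive protocols, and gives the dependence on $D$.

Our lower bound combines the hybrid argument [8] with a dyadic decomposition of the Rademacher–Menshov and Christ–Kiselev type [9]. Cutting time into blocks of small accumulated size is familiar from rough path theory [10]. The upper bound uses products of two reflections [11] and Fourier estimation at random depths, as in [12]. Applying a diffusion after every elementary step is in the spirit of transducers [13].

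### 1.3 Discussion and open questions

The bounds in Theorem 2 differ by at most a factor of order $\log^3(1/\varepsilon)$. We do not know which logarithms are necessary. The constants in the upper bound are large, and we make no claim about its performance on present devices or under decoherence. In continuous time we prove only the lower bound.

The hard instances have $\theta$ of order $\varepsilon$. Thus Theorem 2 does not conflict with the peak-based refinements in [1], which start after the signal has been located. The hard instances also use a uniformly random drift rate. If $|\nu|\le\nu_0\le\pi$ is promised, Section 5.3 gives a lower bound of order $\nu_0/(\varepsilon^2\sqrt D\log^2(1/\varepsilon))$. We leave the full dependence on $\nu_0$ open.

## 2 Preliminaries

### 2.1 FsimGate

With $S=e^{-i\varphi Z/2}$ and $G(\chi)=e^{i\chi}|0\rangle\langle1|+e^{-i\chi}|1\rangle\langle0|$, we have

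$$
U(\theta,\varphi,\chi)=S\,e^{-i\theta G(\chi)}S,\qquad G(\chi)=e^{i\chi Z/2}Xe^{-i\chi Z/2}.\tag{2}
$$

On the physical states with zero or two excitations, the gate acts by phases independent of $\theta$ and $\chi$. The upper bound never uses those states. In the lower bound we let those phases be known and undone, and extend $G$ by zero.

### 2.2 Prior art: QSPC under linear drift

By (2), the depth-$d$ QSPC circuit with drift equals

$$
e^{id\nu Z/2}\big(e^{i(\omega-\nu/2)Z}U(\theta,\varphi,\chi)\big)^d .
$$

The first factor does not affect a measurement in the computational basis. The drift therefore only shifts $\omega$, which preserves the moduli of the Fourier coefficients from which [1] estimates $\theta$. The closed form in [1], or the Cayley–Hamilton theorem, gives the probability of the transition $|0\rangle\to|1\rangle$ as

$$
\frac{\sin^2\theta}{\sin^2\zeta}\,\sin^2(d\zeta),\qquad \cos\zeta=\cos\theta\cos(\omega-\varphi-\nu/2).\tag{3}
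$$

### 2.3 Notation

Norms are Euclidean norms or operator norms, and $\mathrm{TV}$ is total variation distance. All implied constants are absolute. We fix $K_0=2\cdot10^6$, $t_*=1/K_0$ and $\theta_*=2\arctan t_*$.

## 3 Analytical structure of the coherent scan

### 3.1 Exact representation

Put $t=\tan(\theta/2)$, $\delta=\omega-\varphi-\nu$, and

$$
\delta_j=\delta+2\pi j/K,\qquad s_j=\sin(\delta_j/2),\qquad c_j=\cos(\delta_j/2).
$$

Products of vectors below are entrywise. Define a real $2K\times(K+2)$ matrix by

$$
M(\alpha,\beta,y)=(t\alpha u+sy,\ \ \beta u+t\,cy),\qquad \alpha,\beta\in\mathbb R,\quad y\in\mathbb R^K.\tag{4}
$$

Let $\sigma(t,\delta)$ be its least singular value. Define $\gamma\in[0,\pi/2]$ and $f$ by

$$
\sin\gamma=\frac{\sigma(t,\delta)}{\sqrt{1+t^2}},\qquad f(t)=\max_\delta\frac{\sigma(t,\delta)}{\sqrt{1+t^2}}.
$$

Shifting $\delta$ by $2\pi/K$ permutes rows and columns of $M$ and changes the sign of one column. Hence $\sigma$ has period $2\pi/K$ in $\delta$.

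**Theorem 4 (Structure of the circuit).** Let $x$ be a unit right singular vector of $M$ for $\sigma$, and let $x_0=(1,0,0)$. The return probability $p_{2k}$ at depth $2k$ does not depend on $\chi$, and

$$
|p_{2k}-\cos^2(4k\gamma)|\le4\sqrt2\,\|x-x_0\|\qquad\text{for every }k\ge0 .
$$

*Proof.* Here $X,Z$ act on the logical qubit and $Z'$ acts on the flag.

*Removing the unknown phases.* Let $N=(Z-Z')/2$. It vanishes when $z=z'$ and equals $Z$ otherwise. Let $C$ be (1) with all $\omega_j$ replaced by zero, and let $\Delta=\sum_j\delta_jN\otimes|j\rangle\langle j|$. Then $G(\chi)=e^{i\chi N}Xe^{-i\chi N}$. Since $SXS=X$, we also have $e^{-i\nu N}SC_\omega S=Ce^{i\Delta}$. The operator $N$ commutes with $S$ and $C_\omega$, so the depth-$d$ circuit equals

$$
S^{-1}e^{i(\chi+d\nu)N}\,W^d\,e^{-i\chi N}S,\qquad W=Ce^{i\Delta}e^{-i\theta X}.
$$

The state $g$ is an eigenvector of $S$ and $N$. Hence $p_d=|\langle g,W^dg\rangle|^2$.

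*A symmetry.* On the two qubits, set

$$
a,b=\frac{|0,0\rangle\pm|1,1\rangle}{\sqrt2},\qquad p,q=\frac{|1,0\rangle\pm|0,1\rangle}{\sqrt2}.
$$

A subscript will give the state of the index register, so that $g=(a_u+b_u)/\sqrt2$. Let $\Theta$ be $Z'$ times the shift $j\mapsto j+K/2$. Conjugation by $Z'$ negates $Ce^{i\Delta}$ on $z=z'$, and conjugation by the shift negates it on $z\ne z'$. Thus $\Theta W\Theta=-W$. Since $\Theta g=g$ and $\Theta a_u=b_u$,

$$
\langle g,W^{2k}g\rangle=\sqrt2\,\langle g,W^{2k}a_u\rangle.\tag{5}
$$

*Two reflections.* Let $\Gamma$ equal $+1$ on $a,q$ and $-1$ on $b,p$. We have $Xa=p$, $Xb=q$, $Nq=-p$ and $Np=-q$. So $\Gamma$ anticommutes with $X$ and $\Delta$, and it commutes with $C$. It follows that $W=R_1R_2$ for the reflections

$$
R_1=e^{i\Delta/2}C\Gamma e^{-i\Delta/2},\qquad R_2=e^{i\theta X/2}\Gamma e^{-i\theta X/2}.
$$

The $+1$ eigenspace of $R_1$ has the orthonormal basis $a_u$, $-ib_u$, and $c_jq_j-is_jp_j$ for $0\le j<K$. Use $(\alpha,\beta,y)$ as coordinates in this basis, so that $x_0=a_u$. The $-1$ eigenspace of $R_2$ has the orthonormal basis $e^{i\theta X/2}p_j$, $e^{i\theta X/2}b_j$. The matrix of inner products between these two bases is $-i\cos(\theta/2)M$.

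Let $P=(I+R_1)/2$. On its range, $PR_2P=I-2\cos^2(\theta/2)M^\top M$, so $PR_2x=\cos(2\gamma)x$. We have $PWx=PR_2x$ and $(W+W^{-1})x=2PR_2x$. The Chebyshev recurrence now gives

$$
PW^dx=\cos(2d\gamma)\,x .
$$

Finally, $Pg=g$ and $\sqrt2\langle g,a_u\rangle=1$. Replacing $a_u$ by $x$ and back shows that (5) is within $2\sqrt2\|x-x_0\|$ of $\cos(4k\gamma)$. Both numbers have modulus at most one, so the claim follows. ∎

### 3.2 The peak of the oscillation frequency

**Lemma 5.** Let $K\ge K_0$ and $0<t\le t_*$, and put $\rho=\sqrt{t+1/K}\le10^{-3}$. Choose the singular vector $x=(\alpha,\beta,y)$ with $\alpha\ge0$. Then:

1. $\sigma(t,\delta)\le\sqrt2\,t\rho$.
2. $\|y\|\le5\rho$, $\ 1-\alpha^2\le26\rho^2$, and $\|x-x_0\|\le8\rho$.
3. $\sigma(t,\cdot)$ is $3\rho$-Lipschitz.
4. $\sigma(t,0)\ge t\rho/4$.
5. $\sigma(t,\delta)/\sqrt t$ is nondecreasing in $t$.

*Proof.* *Part 1.* Test $M$ on the vector with $\alpha=1$, $\beta=0$ and $y_j=-tu_js_j/(s_j^2+t^2)$. Its norm is at least one, so

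$$
\sigma^2\le\frac{t^2}{K}\sum_j\frac{t^2}{s_j^2+t^2}\le\frac{2t^2}{K}\sum_{m\ge0}\frac{t^2}{(2m/K)^2+t^2}\le\frac{2t^2}{K}\Big(1+\frac{\pi Kt}4\Big)\le2t^2\rho^2 .
$$

The second inequality uses that the points $\delta_j/2$ have spacing $\pi/K$, and that $|\sin v|\ge(2/\pi)\operatorname{dist}(v,\pi\mathbb Z)$.

*Part 2.* The first component of (4) gives $\|sy\|\le\sigma+t\le2t$. Next,

$$
\beta\,su=s(\beta u+tcy)-tc(sy),\qquad \|su\|^2=1/2 .
$$

Hence $|\beta|\le\sqrt2(\sigma+2t^2)\le3t\rho$. The second component of (4) gives $\|cy\|\le(\sigma+|\beta|)/t\le4.5\rho$. The claims follow from $\|y\|^2=\|sy\|^2+\|cy\|^2$ and $\|x-x_0\|^2=2(1-\alpha)\le2(1-\alpha^2)$.

*Part 3.* Changing $\delta$ to $\delta'$ changes $Mx$ by at most $\frac12|\delta-\delta'|\,\|y\|$. Apply part 2, and then exchange $\delta$ and $\delta'$.

*Part 4.* Take $\delta=0$ and define

$$
w_j=\frac{tc_j^2}{s_j^2+t^2},\qquad w_j'=-\frac{s_jc_j}{s_j^2+t^2},\qquad\Lambda=\sum_j\frac{c_j^2}{s_j^2+t^2}.
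$$

Then $sw+tcw'=0$, and $\sum_jw_j'=0$ by the symmetry $j\mapsto K-j$. Therefore $\langle(w,w'),Mx\rangle=\alpha t^2\Lambda/\sqrt K$. Since $\|(w,w')\|^2\le\Lambda$, we obtain $\sigma\ge\alpha t^2\sqrt{\Lambda/K}$.

There are $1+2\lfloor Kt/\pi\rfloor\ge(1+Kt)/(1+\pi)$ indices within $Kt/\pi$ of $0$ modulo $K$. Each has $|s_j|\le t$ and contributes at least $(1-t^2)/(2t^2)$ to $\Lambda$. Thus $t^2\Lambda\ge(1+Kt)/9$, and $\sigma\ge\alpha t\rho/3\ge t\rho/4$.

*Part 5.* Let $0<\mu<1$. At parameter $\mu t$, the image of $x'=(\alpha,\mu^2\beta,\mu y)$ has norm at most $\mu\sigma(t,\delta)$. By the weighted arithmetic–geometric mean inequality and part 2,

$$
\|x'\|^2\ge\alpha^2+\mu^4(1-\alpha^2)\ge\mu^{4(1-\alpha^2)}\ge\mu .
$$

Hence $\sigma(\mu t,\delta)\le\sqrt\mu\,\sigma(t,\delta)$. ∎

At $t=0$ we have $\sigma=0$ and may take $x=x_0$, so parts 1–3 hold there too.

**Corollary 6.** For $K\ge K_0$, the function $f$ is continuous, and for $0\le t'<t\le t_*$,

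$$
f(t)-f(t')\ge\tfrac1{13}\sqrt{t+1/K}\;(t-t').
$$

*Proof.* Continuity follows from that of singular values. The function $t^{1/6}/\sqrt{1+t^2}$ increases on this range, so $f(t)/t^{1/3}$ is nondecreasing by part 5. Therefore

$$
f(t)-f(t')\ge f(t)\big(1-(t'/t)^{1/3}\big)\ge f(t)\frac{t-t'}{3t}.
$$

Now apply part 4. ∎

## 4 Estimation under Monte Carlo sampling error

### 4.1 Estimating one frequency

**Lemma 7.** Let $\vartheta\in[\vartheta_0,\pi]$ and $v\in[v_0,1]$, where $\vartheta_0\ge0$ and $v_0>0$ are known. Suppose that for each integer $k\ge0$ we can sample $Y_k\in\{\pm1\}$ whose mean is within $v/8$ of $1-v+v\cos k\vartheta$. Let $d_0\ge2$ be an integer, and assume that $v=1$ or $d_0\vartheta_0\ge20/\sqrt{v_0}$. Then $O(v_0^{-2}\log(d_0/\eta))$ samples with $k<d_0$ determine $\vartheta$ to within $20/d_0$, with probability at least $1-\eta$.

*Proof.* Draw $k=|k_1-k_2|$, with $k_1,k_2$ independent and uniform in $\{1,\dots,d_0\}$. The function

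$$
\mathcal F(x)=\mathbb E\cos kx=\Big(\frac{\sin(d_0x/2)}{d_0\sin(x/2)}\Big)^2
$$

is nonnegative and satisfies

$$
1-\frac{d_0^2x^2}{12}\le\mathcal F(x)\le\frac{\pi^2}{d_0^2\operatorname{dist}(x,2\pi\mathbb Z)^2}.
$$

For a trial frequency $\vartheta'\in[\vartheta_0,\pi]$, the mean of $Y_k\cos k\vartheta'$ is within $v/8$ of

$$
(1-v)\mathcal F(\vartheta')+\frac v2\big(\mathcal F(\vartheta-\vartheta')+\mathcal F(\vartheta+\vartheta')\big).
$$

Use a grid of trial frequencies with spacing $1/d_0$. At the point nearest $\vartheta$, the mean is at least $v(11/24-1/8)=v/3$. Note that $\operatorname{dist}(\vartheta+\vartheta',2\pi\mathbb Z)\ge|\vartheta-\vartheta'|$. So if $|\vartheta-\vartheta'|\ge20/d_0$, the mean is at most $v(2\pi^2/400+1/8)<v/5$.

By Hoeffding's inequality and a union bound, all empirical means are accurate to $v_0/15$ with probability at least $1-\eta$. Return a grid point with the largest empirical mean. ∎

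### 4.2 Proof of the upper bound in Theorem 2

Let $K$ be the largest even integer not exceeding $\min(D/8,1/\varepsilon)$.

If $K<K_0$, then $D$ or $1/\varepsilon$ is bounded, and it suffices to use $O(\varepsilon^{-2})$ gates. Depth-one circuits have transition probability $\sin^2\theta$. With $T$ of them and empirical frequency $\hat p$, the estimate $\arcsin\sqrt{\hat p}$ has mean squared error $O(1/T)$.

Assume now that $K\ge K_0$. A constant number of depth-one circuits selects, with probability at least $0.9$, a true statement among "$\theta\le\theta_*$" and "$\theta\ge\theta_*/2$".

*Small angles.* Run Algorithm 1, with $\hat t$ restricted to $[0,t_*]$. Let $Y_k=+1$ if the depth-$2k$ circuit returns to $g$, and $Y_k=-1$ otherwise. Theorem 4 and Lemma 5 give

$$
|\mathbb EY_k-\cos(8k\gamma)|\le64\sqrt2\,\rho<1/8 .
$$

Apply Lemma 7 with $v=v_0=1$, $\vartheta=8\gamma$, $\vartheta_0=0$ and $d_0=\lceil500\sqrt K/\varepsilon\rceil$. There are $O(1/(K\varepsilon))$ values of $\omega$. With $O(\log(1/\varepsilon))$ circuits for each, all the estimates of $\gamma$ are accurate to $\varepsilon/(200\sqrt K)$ with probability at least $0.9$. Periodicity and part 3 of Lemma 5 then give

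$$
|\hat f-f(t)|\le\frac{\varepsilon}{200\sqrt K}+\frac{3\rho\varepsilon}{400}\le\frac{\rho\varepsilon}{80}.
$$

Hence $|f(\hat t)-f(t)|\le\rho\varepsilon/40$. Corollary 6 yields $|\hat t-t|\le13\varepsilon/40$, so $|\hat\theta-\theta|\le2|\hat t-t|<\varepsilon$. The number of gates is $O(\varepsilon^{-2}K^{-1/2}\log(1/\varepsilon))$, as required.

*Large angles.* Use the ordinary periodic circuit of depth $k$ on $|0\rangle$, with $Y_k=-1$ for a transition. By (3), $\mathbb EY_k=1-v+v\cos k\vartheta$, where

$$
v=\frac{\sin^2\theta}{\sin^2\zeta}\in[\sin^2(\theta_*/2),1],\qquad\vartheta=\min(2\zeta,2\pi-2\zeta)\in[\theta_*,\pi].
$$

The frequencies $\vartheta_1,\vartheta_2$ at $\omega=0,\pi/2$ satisfy

$$
\cos\theta=\big(\cos^2(\vartheta_1/2)+\cos^2(\vartheta_2/2)\big)^{1/2}.
$$

The right side is Lipschitz, and $\arccos$ is Lipschitz on $[0,\cos(\theta_*/2)]$. Lemma 7 with $d_0=O(1/\varepsilon)$ therefore gives accuracy $\varepsilon$ with probability $0.9$, using $O(\varepsilon^{-1}\log(1/\varepsilon))$ gates.

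None of these outcome distributions depends on $\chi$. The proof thus applies whether or not the counter is reset. ∎

## 5 Lower bounding the performance of protocols with bounded memory

The idea is as follows, ignoring logarithms. On average over the drift, a fixed state responds to $k$ gates by $\theta\sqrt k$ to first order. The response of the most sensitive state is at most $\sqrt D$ times larger. So, for a given drift, time can be cut into about $T\theta^2D$ blocks in which first-order perturbation theory is reliable. Adding their effects coherently gives $\sqrt{T\theta^2D}\cdot\theta\sqrt T=T\theta^2\sqrt D$. The main difficulty is that the blocks depend on both the drift and the measurement record.

### 5.1 Modeling adaptive protocols

Consider $T$ steps. Let $\mathcal R_k$ be the finite set of records before step $k$, and let $\mathcal H_k=\ell^2(\mathcal R_k;\mathbb C^D)$. We include every Kraus index in the record. Step $k$ is then an isometry $\mathcal H_k\to\mathcal H_{k+1}$ that maps the fibre over a record into the fibres over its extensions.

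Use the steps *without signal* to identify $\mathcal H_0\subset\mathcal H_1\subset\dots\subset\mathcal H_T$. The state without signal is then a constant unit vector $\psi\in\mathcal H_0$. With a signal labeled by a random parameter $\xi$, step $k$ is another isometry of the same kind,

$$
V_k=I+E_k:\mathcal H_k\to\mathcal H_{k+1}.
$$

Let $P_0$ and $P_\xi$ be the two distributions of the final record. For an integer interval $J=[a,b)$, let $F_J=\sum_{k\in J}E_k$, restricted to $\mathcal H_a$.

**Theorem 8.** Suppose that for every interval $J=[a,b)$ and every $x\in\mathcal H_a$ that does not depend on $\xi$,

$$
\mathbb E_\xi\|F_Jx\|^2\le\lambda|J|\,\|x\|^2.\tag{6}
$$

Then

$$
\mathbb E_\xi\mathrm{TV}(P_\xi,P_0)\le13\log_2(4T)\,\big(\lambda T\sqrt D\big)^{1/2}.
$$

### 5.2 Proof of Theorem 8

By adding trivial steps, which at most doubles $T$, assume $T=2^{L-1}$. In this subsection $J$ and $J'$ range over the dyadic subintervals of $[0,T)$, which form $L$ levels. The left and right halves of $J$ are $J_-$ and $J_+$. We fix $\xi$ until the last step.

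For $x\in\mathcal H_T$, let $|x|$ denote the function $r\mapsto\|x(r)\|$ on final records. Call a function of the final record *$k$-measurable* if it depends only on the record before step $k$. For $l\ge k$, multiplication by such a function preserves $\mathcal H_l$ and commutes with $E_l$.

**Step 1: the blocks.** Let $J=[a,b)$. Define the $a$-measurable function $h_J$ whose value at $r\in\mathcal R_a$ is the operator norm of $F_J$ on the fibre over $r$. Different fibres have images with disjoint supports. So for $x\in\mathcal H_a$ and any $a$-measurable function $\phi$,

$$
\|\phi F_Jx\|\le\|\phi h_Jx\|.\tag{7}
$$

Summing (6) over an orthonormal basis of a fibre gives

$$
\mathbb E_\xi h_J(r)^2\le D\lambda|J|.\tag{8}
$$

This is the only place where the dimension is used.

Set $\kappa=1/(25L)$, and define the $k$-measurable functions

$$
w_k=\sum_{J\text{ starting at }k}h_J^2,\qquad m(k)=\Big\lfloor\frac1\kappa\sum_{l\le k}w_l\Big\rfloor .
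$$

For each final record, the block $B_m=\{k:m(k)=m\}$ is an interval, possibly empty. Let $B_m^\circ$ be this block without its first element. By construction,

$$
\sum_{k\in B_m^\circ}w_k\le\kappa.\tag{9}
$$

The events $k\in B_m$ and $k\in B_m^\circ$ are $k$-measurable.

**Step 2: the effect of one block.** Fix $m$. Write $\pi_k=\mathbf 1[k\in B_m]$ and $\mathbf 1_J=\mathbf 1[J\subset B_m]$. If the signal acts only during $B_m$, the state before step $k$ is $\psi+x_k$, where

$$
x_0=0,\qquad x_{k+1}=x_k+\pi_kE_k(\psi+x_k).
$$

**Lemma 9.** $\ \|x_T\|^2\le8L\sum_J\|\mathbf 1_JF_J\psi\|^2$.

*Proof.* For $J=[a,b)$, put $\delta_J=x_b-x_a\in\mathcal H_b$. Define a function $q$ and a number $Q$ by

$$
q^2=\sum_J\mathbf 1_J|\delta_J|^2,\qquad Q^2=\sum_{r\in\mathcal R_T}q(r)^2 .
$$

At a given final record, the increments of $x$ vanish outside $B_m$. Moreover, $B_m\cap[0,k)$ is a disjoint union of at most $2L$ dyadic intervals. Hence, pointwise,

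$$
|x_k|^2\le2Lq^2\qquad\text{for all }k.\tag{10}
$$

For $k\in J'=[a,b)$, the binary expansion of $k-a$ gives

$$
x_k=x_a+\sum_{J\subset J':\,k\in J_+}\delta_{J_-}.
$$

Substituting this into the recursion, we obtain

$$
\mathbf 1_{J'}\delta_{J'}=\mathbf 1_{J'}F_{J'}\psi+\mathbf 1_{J'}F_{J'}x_a+\mathbf 1_{J'}\sum_{J\subset J',\,|J|\ge2}F_{J_+}\delta_{J_-}.\tag{11}
$$

Consider the second term. Since $\mathbf 1_{J'}\le\pi_a$, inequality (7) bounds its norm by $\|\pi_ah_{J'}x_a\|$. The vector $x_a$ vanishes on records for which $a$ is the first element of $B_m$. So (9) and (10) give

$$
\sum_{J'}\|\mathbf 1_{J'}F_{J'}x_a\|^2\le\sum_r\ \sum_{a\in B_m^\circ(r)}w_a(r)\,\|x_a(r)\|^2\le2L\kappa Q^2 .
$$

Consider the third term. If $J\subset B_m$, then $J_+$ starts in $B_m^\circ$. Thus $\sum_J\mathbf 1_Jh_{J_+}^2\le\kappa$. By Cauchy–Schwarz at each final record,

$$
\mathbf 1_{J'}\Big|\sum_{J\subset J'}F_{J_+}\delta_{J_-}\Big|^2\le\kappa\sum_{J\subset J'}\frac{\mathbf 1_{J_-}}{h_{J_+}^2}\,|F_{J_+}\delta_{J_-}|^2 .
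$$

Terms with $h_{J_+}=0$ vanish and are omitted. The function $\mathbf 1_{J_-}/h_{J_+}$ is measurable at the start of $J_+$, so (7) applies to it. After summing over records, the right side is therefore at most $\kappa\sum_{J\subset J'}\|\mathbf 1_{J_-}\delta_{J_-}\|^2$. Each $J$ lies in at most $L$ intervals $J'$, so the sum over $J'$ is at most $L\kappa Q^2$.

The triangle inequality in (11), taken over all $J'$ together, gives

$$
Q\le\Big(\sum_J\|\mathbf 1_JF_J\psi\|^2\Big)^{1/2}+(\sqrt2+1)\sqrt{L\kappa}\;Q .
$$

The last coefficient is $(\sqrt2+1)/5<1/2$. Absorb that term into the left side, and apply (10) with $k=T$. ∎

**Step 3: adding the blocks.** Let $m_0=\lceil\sqrt D\rceil$. For $0\le m\le m_0$, let $\Psi_k^m$ be the state when the signal acts exactly at the steps with $m\le m(k)<m_0$. These steps are isometries, because the choice at step $k$ is $k$-measurable. Note that $\Psi_T^{m_0}=\psi$.

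Fix $m<m_0$, put $d_k=\Psi_k^m-\Psi_k^{m+1}$, and let $x_k$ be the process of Step 2 for this $m$.

- On the event $m(k)\le m$, induction gives $d_k=x_k$ and $d_{k+1}=x_{k+1}$.
- On the complementary event, which is also $k$-measurable, the two evolutions apply the same isometry at step $k$. The norm of $d$ on this event does not change, and neither does $x$.

Thus $\|d_{k+1}\|^2-\|d_k\|^2=\|x_{k+1}\|^2-\|x_k\|^2$, and $\|d_T\|=\|x_T\|$.

At each record, a given $J$ lies in at most one block. Lemma 9 and Cauchy–Schwarz over $m$ yield

$$
\|\Psi_T^0-\psi\|^2\le8Lm_0\sum_J\|F_J\psi\|^2.\tag{12}
$$

**Step 4: averaging.** Let $w=\sum_kw_k$. On records with $w<m_0\kappa$, the signal is never switched off in $\Psi^0$, so $\Psi_T^0$ agrees there with the true final state. Since $\mathrm{TV}(P_\xi,P_0)=\sum_r(P_0(r)-P_\xi(r))_+$, we get

$$
\mathrm{TV}(P_\xi,P_0)\le P_0(w\ge m_0\kappa)+\|\Psi_T^0-\psi\| .
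$$

By (8), $\mathbb E_\xi w(r)\le D\lambda TL$ for every $r$. By (6), $\mathbb E_\xi\sum_J\|F_J\psi\|^2\le\lambda TL$. Put $z=\lambda TL^2\sqrt D$. Markov's inequality, (12) and $\sqrt D\le m_0\le2\sqrt D$ give

$$
\mathbb E_\xi\mathrm{TV}(P_\xi,P_0)\le\min\{1,\ 25z+4\sqrt z\}\le9\sqrt z .
$$

Undoing the padding proves the theorem. ∎

### 5.3 Proof of the lower bound in Theorem 2

Take $\varphi=0$, and compare swap angles $0$ and $\theta=3\varepsilon$. Let $\xi=(\chi,\nu)$ be uniform on $[-\pi,\pi]^2$. A successful protocol has $\mathrm{TV}(P_\xi,P_0)\ge1/3$ for every $\xi$. We may assume $T\theta^2\le1$, since otherwise there is nothing to prove.

One step consists of a gate and the instrument that follows it. The counter $\ell_k$ at step $k$ is $k$-measurable. After refining the record, the Kraus operator that ends one circuit and prepares the next has rank one.

Different circuits see the same values of $\chi+\ell\nu$, so we first remove their correlations. For $r\in\mathcal R_k$, let $v_k(r)$ be the normalized state obtained by evolving the current circuit's input without signal, along the outcomes in $r$. If that vector is zero, choose any unit vector. Put

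$$
\widetilde G_k=G(\chi+\ell_k\nu)-\langle v_k,G(\chi+\ell_k\nu)v_k\rangle I .
$$

Replacing the gate by $e^{-i\theta\widetilde G_k}$ only multiplies each record by a phase, so it does not change $P_\xi$. With this replacement,

$$
\|\widetilde G_k\|\le2,\qquad\|E_k\|\le2\theta,\qquad\|E_k+i\theta\widetilde G_k\|\le2\theta^2 .
$$

Let $x\in\mathcal H_a$ and $a\le k<l$. We claim that $\mathbb E_\xi\langle\widetilde G_kx,\widetilde G_lx\rangle=0$. Expand the inner product over $r\in\mathcal R_l$.

- If steps $k$ and $l$ belong to the same circuit on $r$, then $\ell_k\ne\ell_l$. The term is a fixed linear combination of the functions $e^{\pm i(\chi+\ell_k\nu)\pm i(\chi+\ell_l\nu)}$, all of which have mean zero.
- Otherwise, both $x$ and $\widetilde G_kx$ have passed through a rank-one Kraus operator at the start of the current circuit. Their components at $r$ are multiples of $v_l(r)$. The term vanishes because $\langle v_l,\widetilde G_lv_l\rangle=0$.

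It follows that

$$
\big(\mathbb E_\xi\|F_Jx\|^2\big)^{1/2}\le\big(2\theta\sqrt{|J|}+2\theta^2|J|\big)\|x\|\le4\theta\sqrt{|J|}\,\|x\| .
$$

So (6) holds with $\lambda=16\theta^2$, and Theorem 8 gives

$$
\tfrac13\le52\,\theta\log_2(4/\theta^2)\,\big(T\sqrt D\big)^{1/2}.
$$

This proves the first term of the lower bound. Lemma 10 in the appendix gives $\frac13\le2\sqrt{8\theta}\,(4\theta T+1)$, which proves the second term for small $\varepsilon$. A counter that is never reset is the special case of a single circuit. ∎

If $|\nu|\le\nu_0\le\pi$ is promised, take $\nu$ uniform on $[-\nu_0,\nu_0]$. Its density is at most $\pi/\nu_0$ times the previous one. Then (6) holds with $\lambda=16\pi\theta^2/\nu_0$, which proves the bound stated in Section 1.3.

### 5.4 Proof of Theorem 3

Take $\xi=(\omega,\phi)$ uniform on the band and the circle. Divide time into $T=\lceil\tau\Omega\rceil$ steps of length $1/\Omega$, and put $\beta=B/\Omega$. We may assume $T\beta^2\le1$. By inserting trivial instruments, we may also assume that the measurement times are fixed.

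Under the identification of Section 5.1, the coupling becomes an operator $A(t)$ of norm at most one on the space of states at time $t$. Duhamel's formula gives $\|E_k\|\le\beta$. It also shows that $E_k$ differs by at most $\beta^2/2$ from

$$
-iB\int_{k/\Omega}^{(k+1)/\Omega}\cos(\omega t+\phi)A(t)\,dt .
$$

Fix $J=[a,b)$ and $x\in\mathcal H_a$. Let $y(t)=A(t)x$ during the steps in $J$, and $y(t)=0$ otherwise. Put $\hat y(\omega)=\int e^{i\omega t}y(t)\,dt$. Averaging over $\phi$ and applying Plancherel's theorem,

$$
\mathbb E_\xi\Big\|B\int\cos(\omega t+\phi)y(t)\,dt\Big\|^2\le\frac{B^2}{2\Omega}\int_{\mathbb R}\|\hat y(\omega)\|^2d\omega\le\pi\beta^2|J|\,\|x\|^2 .
$$

Including the remainder, (6) holds with $\lambda=9\beta^2$. Theorem 8 bounds $T$ below by a constant times $\beta^{-2}/(\sqrt D\log^2(1/\beta))$. For small $\beta$, Lemma 10 forces $T\ge2$, so $\tau\Omega\ge T/2$. ∎

## Appendix A. The bound without a memory restriction

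The following is the argument for the Grover–Heisenberg limit [4, 5], written in the notation of Section 5.1.

**Lemma 10.** Suppose that (6) holds and $\|E_k\|\le\eta\le1$ for all $k$ and $\xi$. Then

$$
\mathbb E_\xi\mathrm{TV}(P_\xi,P_0)\le2\sqrt{\lambda/\eta}\,(2\eta T+1).
$$

*Proof.* Write $V_{[a,k)}=V_{k-1}\cdots V_a$, and put $y_k=V_{[a,k)}\psi-\psi-F_{[a,k)}\psi$. Then $y_a=0$ and

$$
y_{k+1}=V_ky_k+E_kF_{[a,k)}\psi .
$$

So for an interval $J$ of length at most $1/\eta$,

$$
\mathbb E_\xi\|V_J\psi-\psi\|\le(1+\eta|J|)\sqrt{\lambda|J|}\le2\sqrt{\lambda/\eta}.
$$

Partition $[0,T)$ into at most $2\eta T+1$ such intervals $J=[a,b)$. The result follows from the identity $V_{[0,T)}\psi-\psi=\sum_JV_{[b,T)}(V_J\psi-\psi)$. ∎
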